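# Stochastically ordered regression with very many correlated predictors: a sharp threshold for Gaussian copulas

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Studies of environmental mixtures record many positively correlated exposures, each of which can be assumed to move a health response in a known direction. We ask how many exposures can be handled when this stochastic ordering is the only assumption on the response. For independent predictors, their number $k$ cannot exceed the order of $(\log n)^2$, where $n$ is the sample size. We consider continuous predictors with a Gaussian copula under which every convex combination of the normal scores has variance at least $\rho$, as happens when all their correlations are at least $\rho$. For fixed $\rho\in(0,1)$, we prove that the conditional distribution functions can be estimated consistently in integrated absolute error, uniformly over this class, if and only if $\log\log k=o(\log n)$. Thus $k$ may grow faster than any power of $n$, with no sparsity, smoothness or additivity. For $k\ge n$ and $\rho\le 1/2$, we determine the minimax risk up to a factor of order $\log\log n$. The estimator needs no knowledge of the copula or the margins.

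*Keywords*: Conditional distribution estimation; Curse of dimensionality; Gaussian copula; Isotonic regression; Minimax risk; Stochastic order.

## 1. INTRODUCTION

In epidemiology, the direction in which a toxic substance acts is usually better understood than the shape of its effect or its interactions with other substances. Bornkamp *and others* (2010) expressed this knowledge by requiring the conditional distribution functions of a response $y\in\mathbb R$, given predictors $x\in\mathcal X\subset\mathbb R^k$, to satisfy

$$F_x(y)\ge F_{x'}(y)\quad\text{for all } y \text{ whenever } x\le x' \text{ componentwise.}$$

They called this restriction SO-$\mathcal X$, modeled it by normal mixtures with monotone means, and analyzed data on 2 exposures. In closing, they argued that ordering in several predictors lowers the effective dimension of the problem, and they proposed high-dimensional predictors as a topic for further work. This article asks how large that reduction is.

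For fixed $k$, there is a substantial theory of isotonic regression (Han *and others*, 2019; Wang and Ghosal, 2022) and of ordered conditional distributions (Mösching and Dümbgen, 2020; Henzi *and others*, 2021). For growing $k$ and independent predictors, the answer is discouraging. Learning a monotone function to a small fixed error is possible with $\exp\{O(\sqrt k\log k)\}$ observations (Bshouty and Tamon, 1996) and requires $\exp(c\sqrt k)$ of them (Blum *and others*, 1998); see Kunsch (2019) for continuous predictors. Larger $k$ has been reached by assuming that few predictors matter (Gamarnik and Gaudio, 2019).

Exposures, however, tend to share sources and to be positively correlated. In the linear model, Meinshausen (2013) and Slawski and Hein (2013) found that such correlation allows sign constraints to take the place of a penalty. We show that, for Gaussian copulas, their design condition regularizes the entire nonparametric class SO-$\mathcal X$. Under that condition, uniformly consistent estimation is possible exactly when $k\le\exp(n^{o(1)})$. The reason is an approximation theorem: at any fixed accuracy, every monotone function of such predictors can be described by a number of simple threshold rules that is polynomial in $\log k$.

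Section 2 states the results and defines the estimator. Section 3 specializes them to correlated exposures, and Section 4 discusses what remains open. All proofs are in the supplementary material that follows Section 4.

## 2. METHODOLOGY

### 2.1 *Designs and minimax risk*

Take $\mathcal X=\mathbb R^k$, and let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. We call the law $P$ of $X$ the design. It has continuous margins and a Gaussian copula if

$$X=(g_1(Z_1),\dots,g_k(Z_k)),\qquad Z\sim N(0,\Sigma),$$

where $\Sigma$ is a correlation matrix and the $g_j$ are strictly increasing. Let $\mathcal P(k,\rho)$ be the set of such designs with

$$\min_{\alpha\in\mathbb S^k}\alpha'\Sigma\alpha\ \ge\ \rho,\qquad \mathbb S^k=\Big\{\alpha\ge0:\sum_j\alpha_j=1\Big\}. \tag{2.1}$$

This is the population version of the condition of Meinshausen (2013) and Slawski and Hein (2013). It says that the normal scores cannot cancel in a positively weighted index. It allows some negative correlations, and it allows $\Sigma$ to be singular or to have many large eigenvalues. For independent predictors, the minimum is $1/k$.

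Let $\Phi$ be the standard normal distribution function. We measure error by

$$d_P(F,\tilde F)=\iint|F_x(y)-\tilde F_x(y)|\,\mathrm d\Phi(y)\,P(\mathrm dx).$$

The inner integral is the Wasserstein distance between the two laws of $\Phi(Y)$, and it metrizes weak convergence. The minimax risk is

$$R(n,k,\rho)=\inf_{\hat F}\ \sup_{P\in\mathcal P(k,\rho)}\ \sup_{F\text{ satisfying SO-}\mathcal X}E\,d_P(\hat F,F).$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and

$$K=\max(k,n),\qquad \lambda=\frac{\log n}{\log\log K}.$$

THEOREM 2.1 (Minimax risk) There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $0<\rho<1$.

(i) For every $k$, every $P\in\mathcal P(k,\rho)$ and every $F$ satisfying SO-$\mathcal X$, the estimator of Section 2.3 obeys

$$E\,d_P(\hat F,F)\le C\left\{\frac{\log(2+\lambda)}{\rho\lambda}\right\}^{1/2}. \tag{2.2}$$

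(ii) If $k\ge n$, then

$$R(n,k,\rho)\ge c\sqrt{1-\rho}\,\min\left[1,\left\{\frac{\log(2+\log k/\log n)}{\rho\log n}\right\}^{1/2}\right]. \tag{2.3}$$

This bound holds already for one known design, with $\Sigma$ nonsingular and all its entries at least $2\rho-1$, and for the models $Y\mid x\sim N(\mu(x),1)$ with $\mu$ continuous and monotone.

*Proof.* See Sections C and D of the supplementary material. □

Suppose $k\ge n$ and $\rho\le1/2$. Since $R\le1$, the two bounds determine $R$ within a factor $C\log\log n$. If also $\log k\ge(\log n)^2$, then

$$R(n,k,\rho)\quad\text{is of order}\quad\min\left\{1,\left(\frac{\log\log k}{\rho\log n}\right)^{1/2}\right\}$$

up to a factor $\{\log(2+\lambda)\}^{1/2}$.

### 2.2 *Approximation of multivariate monotone functions*

A *rule of order $r$* is the indicator of an intersection of $r$ conditions, each of the form $x_j>t$ or $x_j\le t$, with repetitions allowed. An *$(r,s)$-vote* is a function

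$$v(x)=1\Big\{c_0+\sum_{l=1}^s c_lR_l(x)>0\Big\},$$

where $R_1,\dots,R_s$ are rules of order $r$. We take all thresholds and coefficients to be rational, so that there are countably many votes. A set $A$ is an *upper set* if $x\in A$ and $x\le x'$ imply $x'\in A$.

THEOREM 2.2 (Effective dimension) There is an absolute constant $C_0$ with the following property. Let $r\ge2$ and $L\ge\max(k,3)$ be integers, and put

$$s(r,L)=\big\lceil(r\log L)^{C_0r\log r}\big\rceil .$$

For every $P\in\mathcal P(k,\rho)$ and every upper set $A$, some $(r,s(r,L))$-vote $v$ satisfies

$$P\{v\ne 1_A\}\le 3(\rho r)^{-1/2}.$$

*Proof.* See Section B of the supplementary material. □

The proof starts by using (2.1) to write the boundary of $A$ as the graph of a function that is Lipschitz in the maximum norm. One could then truncate its Hermite expansion at degree $r$, in the manner of Klivans *and others* (2008). This leaves about $k^r$ coefficients and reaches only $k=n^{o(1)}$. The main task is to replace $k$ by $\log k$.

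Fix $u_1,\dots,u_k$ in the Euclidean unit ball of $\mathbb R^N$. Let $\mathcal L$ be the class of functions $\psi:\mathbb R^N\to\mathbb R$ with

$$|\psi(x)-\psi(x')|\le\max_j|\langle u_j,x-x'\rangle|.$$

Define symmetric Hermite tensors $H_q(x)$ by

$$\exp(\langle t,x\rangle-|t|^2/2)=\sum_{q\ge0}\langle t^{\otimes q},H_q(x)\rangle/\sqrt{q!},$$

and put $h_q(\psi)=E\{\psi(\xi)H_q(\xi)\}$, where $\xi\sim N(0,I_N)$. For $J=(j_1,\dots,j_q)$, write $u_J=u_{j_1}\otimes\dots\otimes u_{j_q}$. Tensors carry the Euclidean norm $\|\cdot\|$.

LEMMA 2.3 (Hermite coefficients) Let $k\ge3$, $r\ge2$, $1\le q\le r$ and $\psi\in\mathcal L$. There are real numbers $c_J$, $J\in\{1,\dots,k\}^q$, such that

$$\Big\|h_q(\psi)-\sum_Jc_Ju_J\Big\|\le\frac1r,\qquad\sum_J|c_J|\le(r\log k)^{Cr\log r}.$$

*Proof.* See Section A of the supplementary material. □

For independent coordinates, related conclusions follow from the theorems of Friedgut (1998) and Austin (2016) on approximation by functions of few variables. Our strategy of splitting the degree repeatedly and applying hypercontractivity is inspired by Kelman *and others* (2020), who work with the orthonormal characters of the discrete cube. Eskenazis and Ivanisvili (2022) showed how summability of coefficients on the cube yields a logarithmic dependence on dimension in learning. The new difficulty here is that the $u_j$ are arbitrary, so that many small coefficients can add up to a large term and cannot be discarded. Lemma A.1 overcomes this by truncating singular values.

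### 2.3 *The estimator*

Let $r=\lfloor c_*\lambda/\log(2+\lambda)\rfloor$, where $c_*$ is a small absolute constant. If $r<2$, return any fixed distribution. Otherwise, let $\mathcal A$ be the class of averages of $r$ functions that are $(r,s(r,K))$-votes, and let

$$\mathcal T=\{\operatorname{sign}(f-f'):f,f'\in\mathcal A\}.$$

For a threshold $y$, estimate the exceedance probability $S_y(x)=1-F_x(y)$ by a minimizer $\hat S_y\in\mathcal A$ of

$$D_n(f)=\sup_{\tau\in\mathcal T}\Big|\frac1n\sum_{i=1}^n\big(1\{Y_i>y\}-f(X_i)\big)\tau(X_i)\Big|.$$

This is a minimum distance estimator of the type introduced by Yatracos (1985). The criterion takes finitely many values, and ties are broken by a fixed enumeration of $\mathcal A$.

Apply this at $y_l=\Phi^{-1}\{l/(r+1)\}$, $l=1,\dots,r$. At each $x$, sort the values $1-\hat S_{y_l}(x)$ increasingly, as in Chernozhukov *and others* (2009). For $l<r$, let $\hat F_x$ equal the $l$th sorted value on $[y_l,y_{l+1})$. Let it equal 0 below $y_1$ and 1 from $y_r$ on. The construction uses none of $\rho$, $\Sigma$ and the $g_j$.

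## 3. APPLICATION TO CORRELATED EXPOSURES

The simplest way to meet (2.1) is through a lower bound on the pairwise correlations of the normal scores.

COROLLARY 3.1 (Number of exposures) Fix $\rho_0\in(0,1)$ and let $k=k_n\ge3$. Consider all designs with continuous margins and a Gaussian copula whose correlations are at least $\rho_0$. An estimator with $E\,d_P(\hat F,F)\to0$, uniformly over these designs and over SO-$\mathcal X$, exists if and only if

$$\log\log k_n=o(\log n).$$

The same equivalence holds for the larger class $\mathcal P(k_n,\rho_0)$.

*Proof.* These designs satisfy (2.1) with $\rho=\rho_0$, and the displayed condition gives $\lambda\to\infty$. Sufficiency therefore follows from (2.2). If the condition fails, then $\log\log k_n\ge\epsilon\log n$ along a subsequence, for some $\epsilon>0$. Along it, Theorem 2.1(ii) with $\rho=(1+\rho_0)/2$ bounds the risk away from zero, for a design whose correlations are at least $\rho_0$. □

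For example, $k=n^{\log n}$ exposures can be accommodated, even if all of them affect the response and interact in an arbitrary monotone way. On the other hand, $k=\exp(n^\epsilon)$ is too many for every $\epsilon>0$. This is so even when the mixture of Bornkamp *and others* (2010), with unrestricted monotone means, has a single component of known variance.

Risk assessment often concerns one probability, such as that of a preterm birth. Section C shows that the right side of (2.2) also bounds $E\int|\hat S_y-S_y|\,\mathrm dP$ for each fixed $y$.

The copula enters the upper bound only through Theorem 2.2. Hence, if the design has a density bounded by $M$ with respect to a member of $\mathcal P(k,\rho)$, then (2.2) holds with $C$ replaced by $CM$.

Some assumption beyond positive correlation is necessary. For even $k$, let $V$ be uniform on the vectors in $\{-1,1\}^k$ with sum zero. Let $U$ be independent of $V$ and uniform on $(0,1)$, and put $X=V+U\mathbf 1$. The pairwise correlations tend to $1/13$. Yet points with different values of $V$ are incomparable, so every binary function of $V$ is an admissible response. Once $\binom{k}{k/2}\ge2n$, a new value of $V$ is absent from the sample with probability at least $1/2$. Choosing the binary function at random then shows that the minimax risk is bounded away from zero, with $k$ only of order $\log n$.

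## 4. CONCLUSIONS

How far stochastic ordering reduces dimension depends on the joint law of the predictors. It permits at most order $(\log n)^2$ independent predictors, but $\exp(n^{o(1)})$ predictors with a Gaussian copula satisfying (2.1) for fixed $\rho$. The latter threshold is exact for the class as a whole, although particular designs may be easier.

The results describe what is statistically possible, and several questions remain. The worst-case rate is logarithmic, and (2.3) shows that this cannot be avoided when $k\ge n$. We have not closed the factor between (2.2) and (2.3), and we do not claim that (2.2) is sharp for $k<n$. We also give no efficient algorithm for the estimator.

Finally, each $\hat F_x$ is a distribution function, but the family need not itself satisfy SO-$\mathcal X$. If the design is known, one can replace it by an ordered family that is nearest in $d_P$ to within $1/n$. By the triangle inequality, this at most doubles the risk and adds $1/n$. It would be valuable to have a prior on ordered families that reaches the threshold without knowledge of the design.

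## SUPPLEMENTARY MATERIAL

### A. *Proof of Lemma 2.3*

We use the following standard facts (Janson, 1997). A square integrable $\psi$ has the orthogonal expansion $\psi=\sum_q\langle h_q(\psi),H_q\rangle$, with $E\psi(\xi)^2=\sum_q\|h_q(\psi)\|^2$. For every tensor $T$ of order $q$ and every $p\ge2$, hypercontractivity gives

$$\|\langle T,H_q(\xi)\rangle\|_{L^p}\le(p-1)^{q/2}\|T\|. \tag{A.1}$$

By duality, with $1/p+1/p'=1$,

$$\|h_q(f)\|\le(p-1)^{q/2}\|f(\xi)\|_{L^{p'}}. \tag{A.2}$$

If $\psi\in\mathcal L$, then $\nabla\psi$ lies almost everywhere in the convex hull of the $\pm u_j$, because $\max_j|\langle u_j,\cdot\rangle|$ is the support function of that hull. Moreover,

$$h_1(\psi)=E\nabla\psi(\xi),\qquad\sum_q q\|h_q(\psi)\|^2=E|\nabla\psi(\xi)|^2\le1. \tag{A.3}$$

LEMMA A.1 (Merging) Let $(a_i)$ and $(b_j)$ be finite families in Euclidean spaces $E_1$ and $E_2$. Let $T\in E_1\otimes E_2$ have $\|T\|\le1$, and let $B_1,B_2>0$. Suppose that

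$$\Big\|T-\sum_ia_i\otimes f_i\Big\|\le\eta_1,\quad\sum_i\|f_i\|\le B_1,\qquad\Big\|T-\sum_jf_j'\otimes b_j\Big\|\le\eta_2,\quad\sum_j\|f_j'\|\le B_2.$$

Then, for every $\delta>0$, there are $c_{ij}$ with

$$\Big\|T-\sum_{i,j}c_{ij}\,a_i\otimes b_j\Big\|\le\eta_1+\eta_2+2\delta,\qquad\sum_{i,j}|c_{ij}|\le B_1B_2/\delta^2.$$

*Proof.* Put $\pi_i=\|f_i\|/B_1$, so that $\sum_i\pi_i\le1$. Define a linear map $V_1$ on the standard basis by $V_1e_i=\sqrt{\pi_i}\,a_i$. Then

$$\sum_ia_i\otimes f_i=(V_1\otimes I)G,\qquad G=\sum_{i:\pi_i>0}e_i\otimes f_i/\sqrt{\pi_i},\qquad\|G\|\le B_1.$$

Let $\Pi_1$ be the orthogonal projection onto the left singular vectors of $V_1$ with singular value above $\delta/B_1$. Then $\|(I-\Pi_1)V_1\|_{\rm op}\le\delta/B_1$, and hence

$$\|\{(I-\Pi_1)\otimes I\}T\|\le\eta_1+\delta.$$

Also $\Pi_1=V_1M_1$ for a map $M_1$ with $\|M_1\|_{\rm op}\le B_1/\delta$.

Define $\pi_j'$, $V_2$, $\Pi_2$ and $M_2$ in the same way from the second representation. Then

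$$\|T-(\Pi_1\otimes\Pi_2)T\|\le\eta_1+\eta_2+2\delta.$$

We have $(\Pi_1\otimes\Pi_2)T=(V_1\otimes V_2)\Gamma$, where $\Gamma=(M_1\otimes M_2)T$ has norm at most $B_1B_2/\delta^2$. Take $c_{ij}=(\pi_i\pi_j')^{1/2}\Gamma_{ij}$. The Cauchy–Schwarz inequality gives $\sum|c_{ij}|\le\|\Gamma\|$. □

*A splitting identity.* For $\psi\in\mathcal L$ and $x\in\mathbb R^N$, the function

$$\psi_x(z)=\sqrt2\,\psi\{(x+z)/\sqrt2\}$$

also belongs to $\mathcal L$. The definition of $H_q$ gives

$$E\psi(\xi+t)=\sum_q\langle t^{\otimes q},h_q(\psi)\rangle/\sqrt{q!}.$$

If $\xi'$ is an independent copy of $\xi$, then

$$E\psi_{\xi'+t'}(\xi+t)=\sqrt2\,E\psi\{\xi+(t+t')/\sqrt2\}.$$

Compare the terms of degree $a$ in $t$ and degree $b$ in $t'$, and put $q=a+b$. This yields

$$E\{h_a(\psi_\xi)\otimes H_b(\xi)\}=\Big\{2^{1-q}\binom qa\Big\}^{1/2}h_q(\psi). \tag{A.4}$$

If $\{a,b\}=\{\lfloor q/2\rfloor,\lceil q/2\rceil\}$, then $\binom qa\ge2^q/(q+1)$, so the factor on the right is at least $q^{-1/2}$.

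*The induction.* Put

$$\ell(q)=\lceil\log_2q\rceil,\qquad p=2+r\log k,\qquad\delta=r^{-1}(4\sqrt r)^{-\ell(r)},$$

and

$$\epsilon_q=(4\sqrt r)^{\ell(q)}\delta,\qquad A_q=(e^2r/\delta^2)^{q-1}(p-1)^{q\ell(q)/2}.$$

We claim that, for $1\le q\le r$ and all $\psi\in\mathcal L$, the tensor $h_q(\psi)$ is within $\epsilon_q$ of some $\sum_Jc_Ju_J$ with $\sum_J|c_J|\le A_q$. For $q=1$, this holds without error by (A.3).

Let $q\ge2$, and split $q=a+b$ as evenly as possible. Then $\ell(a),\ell(b)\le\ell(q)-1$. The induction hypothesis, applied to each $\psi_x$, gives

$$h_a(\psi_x)=\sum_{J\in\{1,\dots,k\}^a}c_J(x)u_J+\omega(x),\qquad\sum_J|c_J(x)|\le A_a,\qquad\|\omega(x)\|\le\epsilon_a.$$

The coefficients can be taken measurable. Indeed, $x\mapsto h_a(\psi_x)$ is continuous, and among the vectors in the $\ell^1$ ball that minimize the error we may choose the one of least Euclidean norm.

Substitute this representation into (A.4). Bessel's inequality, applied to each coordinate of $\omega$, gives $\|E\{\omega(\xi)\otimes H_b(\xi)\}\|\le\epsilon_a$. By (A.2) and Hölder's inequality for the sum over the $k^a$ indices,

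$$\sum_J\|h_b(c_J)\|\le(p-1)^{b/2}k^{a/p}\Big(E\sum_J|c_J(\xi)|^{p'}\Big)^{1/p'}\le e\,(p-1)^{b/2}A_a.$$

The last step uses $k^{a/p}\le e$ and the fact that the $\ell^{p'}$ norm is at most the $\ell^1$ norm.

Consequently, $T=h_q(\psi)$ satisfies the first hypothesis of Lemma A.1 for the family $(u_J)$ of order $a$, with

$$\eta_1=\sqrt r\,\epsilon_a,\qquad B_1=e\sqrt r\,(p-1)^{b/2}A_a.$$

Since $T$ is symmetric, exchanging $a$ and $b$ gives the second hypothesis for the family of order $b$, with

$$\eta_2=\sqrt r\,\epsilon_b,\qquad B_2=e\sqrt r\,(p-1)^{a/2}A_b.$$

Also $\|T\|\le1$ by (A.3). Lemma A.1 now gives a representation with error at most

$$\sqrt r(\epsilon_a+\epsilon_b)+2\delta\le\epsilon_q$$

and with absolute coefficient sum at most

$$(e^2r/\delta^2)(p-1)^{q/2}A_aA_b\le A_q.$$

This proves the claim. Finally, $\epsilon_q\le1/r$, and

$$\log A_q\le Cr(\log r)^2+Cr(\log r)\log(1+r\log k)\le Cr(\log r)\log(r\log k).\qquad\square$$

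### B. *Proof of Theorem 2.2*

Strictly increasing transformations of the coordinates take upper sets to upper sets and rules to rules. We may therefore work with $Z$, allowing real thresholds and coefficients until Step 3. If the upper set is empty or is all of $\mathbb R^k$, a constant vote suffices. Assume otherwise.

*Step 1: the boundary as a graph.* Let $\alpha$ attain the minimum in (2.1), with value $\rho_1\ge\rho$. Optimality gives $(\Sigma\alpha)_j\ge\rho_1$ for all $j$. Put

$$W=\alpha'Z/\sqrt{\rho_1},\qquad b_j=\operatorname{Cov}(Z_j,W)\ge\sqrt\rho,\qquad U=\sqrt\rho\,W,\qquad\zeta_j=\sqrt\rho\,Z_j/b_j-U.$$

Then $U\sim N(0,\rho)$ is uncorrelated with $\zeta$, hence independent of it, and

$$\operatorname{Var}\zeta_j=\rho(b_j^{-2}-1)\le1.$$

We can thus write $\zeta_j=\langle u_j,\xi\rangle$, where $|u_j|\le1$ and $\xi$ is standard normal and independent of $U$. As linear forms in $Z$, the variables $U$ and $\zeta_j$ have absolute coefficient sums at most 1 and 2, respectively.

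The vector $\zeta+U\mathbf 1$ is a positive coordinatewise rescaling of $Z$. Let $A'$ be the correspondingly rescaled upper set. The function

$$z\mapsto\inf\{t:z+t\mathbf 1\in A'\}$$

is finite. It is 1-Lipschitz in the maximum norm, because $z\le z'+\|z-z'\|_\infty\mathbf 1$. Its value at $\zeta$ is therefore $\psi(\xi)$ for some $\psi\in\mathcal L$, and

$$1_A=1\{U>\psi(\xi)\}\quad\text{almost surely.}$$

*Step 2: a polynomial with small coefficient sum.* Repeat some $u_j$ if necessary, so that there are $L$ of them. Let $T_1,\dots,T_r$ be the approximating tensors from Lemma 2.3, and put

$$Q=E\psi(\xi)+\sum_{q=1}^r\langle T_q,H_q(\xi)\rangle.$$

By orthogonality, (A.1) with $p=2$, and (A.3),

$$E\{\psi(\xi)-Q\}^2\le r\cdot r^{-2}+\sum_{q>r}\|h_q(\psi)\|^2\le2/r. \tag{B.1}$$

Wick's formula expresses $\sqrt{q!}\,\langle u_J,H_q(\xi)\rangle$ as a sum over the at most $q!$ partial matchings of $\{1,\dots,q\}$. Each term is a product of a factor $-\langle u_{j_l},u_{j_{l'}}\rangle$ for every matched pair and a factor $\zeta_{j_l}$ for every unmatched index. It follows that $U-Q$ is a polynomial in $Z$ of degree at most $r$. The absolute sum $B$ of its nonconstant coefficients satisfies

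$$B\le1+r(2r)^r(r\log L)^{Cr\log r}.$$

*Step 3: sampling rules.* We use Maurey's sampling argument (see Barron, 1993). Let $\chi(z,t)=1\{z>t\}$ for $t\ge0$, and $\chi(z,t)=-1\{z\le t\}$ for $t<0$. If $t$ is standard Cauchy, then $\pi(1+t^2)\chi(z,t)$ has mean $z$ and second moment $\pi(|z|+|z|^3/3)$.

Draw a nonconstant monomial $Z_{j_1}\cdots Z_{j_q}$ of $U-Q$ with probability proportional to the absolute value of its coefficient. Draw independent standard Cauchy variables $t_1,\dots,t_q$, and form

$$\pm B\prod_{l=1}^q\pi(1+t_l^2)\chi(Z_{j_l},t_l),$$

using the sign of that coefficient. This is a multiple of a rule of order $r$. Given $Z$, its mean is the nonconstant part of $U-Q$. By Hölder's inequality and the moments of the normal law, its overall second moment is at most $B^2(Cr)^{2r}$.

Average $s=s(r,L)$ independent draws and restore the constant term. If $C_0$ is large enough, some realization $f$ satisfies

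$$E\{f-(U-Q)\}^2\le B^2(Cr)^{2r}/s<r^{-3}. \tag{B.2}$$

The margins of $X$ have no atoms. Hence (B.2) remains true after the coefficients, and the thresholds on the scale of $X$, are moved to nearby rational values.

*Step 4: comparing signs.* Let $v=1\{f>0\}$. Outside a null set, $v\ne1_A$ implies that

$$|f-(U-Q)|>1/r\qquad\text{or}\qquad|U-\psi(\xi)|\le|\psi(\xi)-Q|+1/r.$$

The first event has probability at most $1/r$ by (B.2). For the second, condition on $\xi$ and use that the density of $U$ is at most $(2\pi\rho)^{-1/2}$. With (B.1), this gives

$$P\{v\ne1_A\}\le r^{-1}+\rho^{-1/2}\big\{(2/r)^{1/2}+r^{-1}\big\}\le3(\rho r)^{-1/2}.\qquad\square$$

### C. *Proof of Theorem 2.1(i)*

If $r<2$, the right side of (2.2) exceeds 1 for large $C$, and there is nothing to prove. Assume $r\ge2$, and put $s=s(r,K)$.

For small $c_*$ we have $\lambda\ge8$ and $r\le\lambda\le\log K$. Therefore

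$$r\le\log K=n^{1/\lambda}\le n^{1/8},$$

and

$$C_0r(\log r)\log(r\log K)\le2C_0c_*\lambda\log\log K=2C_0c_*\log n.$$

Taking $c_*\le1/(16C_0)$ gives $s\le2n^{1/8}$.

Fix $y$, and let $\|\cdot\|_1$ be the norm of $L^1(P)$. The function $S_y$ is monotone, and it is within $1/r$ of

$$r^{-1}\sum_{l=1}^r1\{S_y\ge l/r\}.$$

Applying Theorem 2.2 to these $r$ upper sets gives $f_*\in\mathcal A$ with $\|f_*-S_y\|_1\le4(\rho r)^{-1/2}$.

Next we count restrictions to $n$ given points. A rule has at most $\{2k(n+1)\}^r$ of them. Given $s$ rules, affine thresholding produces at most $(n+1)^{s+1}$ patterns, by Sauer's lemma. Thus $\mathcal A$ has at most $M$ restrictions, where

$$\log M\le Cr^2s\log K\le Cn^{1/2}.$$

Let

$$D(f)=\sup_{\tau\in\mathcal T}\Big|\int(S_y-f)\tau\,\mathrm dP\Big|,\qquad\Delta=\sup_{f\in\mathcal A}|D_n(f)-D(f)|.$$

The functions $(1\{Y>y\}-f)\tau$ are bounded by 1 and have at most $M^3$ restrictions to the sample. Symmetrization and the maximal inequality for finitely many Rademacher averages (Boucheron *and others*, 2013) give

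$$E\Delta\le2\{2\log(2M^3)/n\}^{1/2}\le Cn^{-1/4}\le Cr^{-1/2}.$$

Use the test function $\operatorname{sign}(\hat S_y-f_*)$ and the minimizing property of $\hat S_y$ to obtain

$$\|\hat S_y-f_*\|_1\le D(\hat S_y)+D(f_*)\le2D(f_*)+2\Delta\le2\|f_*-S_y\|_1+2\Delta.$$

It follows that

$$E\|\hat S_y-S_y\|_1\le C(\rho r)^{-1/2}\quad\text{for every }y. \tag{C.1}$$

Sorting a vector does not increase its $\ell^1$ distance to an increasing vector. The points $y_1,\dots,y_r$ cut the line into intervals of $\Phi$-measure $1/(r+1)$. The two outer intervals contribute at most $2/(r+1)$ to the loss, and the variation of $F_x$ within the others contributes at most $1/(r+1)$. Hence

$$d_P(\hat F,F)\le\frac3{r+1}+\frac1{r+1}\sum_{l=1}^r\|\hat S_{y_l}-S_{y_l}\|_1.$$

Together with (C.1) and the choice of $r$, this proves (2.2). □

### D. *Proof of Theorem 2.1(ii)*

We construct a design under which every Lipschitz function of order $\log k$ normal variables, suitably scaled, can be embedded in a monotone regression. We then show that there are too many such functions to tell apart.

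*Step 1: the design.* Let $m_0=\lfloor\log(k/100)/\log5\rfloor$ and $m=100m_0$. For $k\ge n\ge n_0$, we have $m\ge50\log k$.

Split $\mathbb R^m$ into 100 coordinate blocks of dimension $m_0$. The unit sphere of each block has a $1/2$-net with at most $5^{m_0}$ points. List all these points as $v_1,\dots,v_k$, with repetitions if needed. Any $x\in\mathbb R^m$ has a block of norm at least $|x|/10$, so

$$\min_j\langle v_j,x\rangle\le-|x|/20. \tag{D.1}$$

Define

$$z_j(w,x)=\sqrt\rho\,w+\sqrt{1-\rho}\,\langle v_j,x\rangle.$$

Let $X=z(W,\xi)$, where $W\sim N(0,1)$ and $\xi\sim\gamma=N(0,I_m)$ are independent. The correlation matrix $\Sigma$ of $X$ satisfies (2.1), and its entries are at least $2\rho-1$.

Put $\theta=\{(1-\rho)/\rho\}^{1/2}/20$. By (D.1),

$$z(w,x)\le z(w',x')\quad\text{implies}\quad w'-w\ge\theta|x'-x|.$$

For a bounded $\theta$-Lipschitz function $f$ on $\mathbb R^m$, define

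$$\mu_f(t)=\sup\{w+f(x):z(w,x)\le t\},\qquad t\in\mathbb R^k.$$

This function is finite and monotone. It satisfies $\mu_f(t+a\mathbf 1)=\mu_f(t)+a/\sqrt\rho$ for real $a$, so it is continuous. The preceding implication and the definition give

$$\mu_f\{z(w,x)\}=w+f(x),\qquad\sup|\mu_f-\mu_{f'}|\le\sup|f-f'|. \tag{D.2}$$

*Step 2: a random function.* Put $\beta=m/\log n\ge50$ and $q=\lceil8\log n/\log\beta\rceil$.

If $q=1$, then $m/q\ge\sqrt\beta$. If $q>1$, then $q\le16\log n/\log\beta$, so again $m/q\ge\beta\log\beta/16\ge\sqrt\beta$. In both cases,

$$q\le m,\qquad(m/q)^{q/2}\ge n^2. \tag{D.3}$$

For $x\ne0$, let $\sigma(x)=x/|x|$ and $\Psi(x)=\sigma(x)^{\otimes q}$. Let $G$ be a tensor with independent standard normal entries, and put

$$p_G(x)=\langle G,\Psi(x)\rangle,\qquad\bar p_G=\max\{-1,\min(1,p_G)\}.$$

Each $p_G(x)$ is standard normal.

The squared operator norm of the linear map $G\mapsto p_G\in L^2(\gamma)$ is the largest eigenvalue of the second moment matrix of $\Psi(\xi)$. It is at most the Frobenius norm of that matrix, which equals

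$$\big\{E\langle\sigma(\xi),\sigma(\xi')\rangle^{2q}\big\}^{1/2}=\left\{\frac{1\cdot3\cdots(2q-1)}{m(m+2)\cdots(m+2q-2)}\right\}^{1/2}\le(q/m)^{q/2}\le n^{-2}.$$

Here $\xi'$ is an independent copy of $\xi$. For any fixed bounded $f$, the map $G\mapsto\|\bar p_G-f\|_{L^1(\gamma)}$ is therefore $n^{-1}$-Lipschitz. Since $\bar p_G(x)$ has median zero, the mean of this map is at least $E\min(|W|,1)>0.6$.

The Gaussian concentration inequality states that an $a$-Lipschitz function of $G$ falls $t$ below its mean with probability at most $\exp\{-t^2/(2a^2)\}$. It gives

$$\Pr\{\|\bar p_G-f\|_{L^1(\gamma)}\le0.3\}\le\exp(-0.045n^2). \tag{D.4}$$

*Step 3: making it Lipschitz.* For unit vectors $e$ and $e'$, we have

$$\partial_e\sigma\perp\sigma,\qquad|\partial_e\sigma(x)|\le1/|x|,\qquad|\partial_e\partial_{e'}\sigma(x)|\le C/|x|^2.$$

The $q$ terms in the product rule for $\partial_e\Psi$ are orthogonal. In $\partial_e\partial_{e'}\Psi$, there are $q$ terms with both derivatives in one factor. The remaining terms are orthogonal whenever they involve different unordered pairs of factors. Hence

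$$\|\partial_e\Psi(x)\|\le\sqrt q/|x|,\qquad\|\partial_e\partial_{e'}\Psi(x)\|\le Cq/|x|^2.$$

Fix $x$ with $|x|\ge\sqrt m/2$. Consider the centered Gaussian process $\partial_ep_G(t)$, indexed by $|t-x|\le1$ and $|e|=1$. Because $q\le m$, its increments have standard deviation at most

$$C(q/m)^{1/2}\big(|e-e'|^2+|t-t'|^2\big)^{1/2}.$$

This is the standard deviation of the increments of $C(q/m)^{1/2}(\langle\xi,e\rangle+\langle\xi',t-x\rangle)$. By the Sudakov–Fernique inequality, the expected suprema are ordered in the same way, so

$$E\sup_{|t-x|\le1}|\nabla p_G(t)|\le C\sqrt q.$$

Define

$$\Omega_G=\Big\{x:|x|\ge\sqrt m/2,\ \sup_{|t-x|\le1}|\nabla p_G(t)|\le C_1\sqrt q\Big\}.$$

For a large absolute constant $C_1\ge2$ and large $n_0$, Markov's inequality gives $E\gamma(\Omega_G^c)\le0.01$. Call $G$ *good* if $\gamma(\Omega_G^c)\le0.02$. This event has probability at least $1/2$.

On $\Omega_G$, the function $\bar p_G$ is $C_1\sqrt q$-Lipschitz. For points at distance at most 1 this follows from the gradient bound, and for the others from $|\bar p_G|\le1$. Extend it to $\mathbb R^m$ with the same Lipschitz constant and truncate to $[-1,1]$. Call the result $\tilde p_G$. For good $G$,

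$$\|\tilde p_G-\bar p_G\|_{L^1(\gamma)}\le0.04.$$

Choose good tensors one at a time, so that their functions $\bar p_G$ are more than 0.3 apart in $L^1(\gamma)$. By (D.4), this can be continued until there are

$$M\ge\tfrac12\exp(0.045n^2)$$

of them. The corresponding extensions $\tilde p_1,\dots,\tilde p_M$ are at least 0.2 apart.

*Step 4: testing.* Put $a=\min\{1,\theta/(C_1\sqrt q)\}$ and $\mu_i=\mu_{a\tilde p_i}$. Let $F^i_x$ be the distribution function of $N(\mu_i(x),1)$. Each family $F^i$ satisfies SO-$\mathcal X$.

For $t,t'\in[-1,1]$,

$$E\int|\Phi(y-W-t)-\Phi(y-W-t')|\,\mathrm d\Phi(y)=|\Phi(t/\sqrt3)-\Phi(t'/\sqrt3)|\ge c|t-t'|.$$

With (D.2), this gives $d_P(F^i,F^j)\ge ca$ for $i\ne j$.

These finitely many distances depend continuously on $\Sigma$, since their integrands are bounded and continuous. We may therefore replace $\Sigma$ by

$$(1-\eta)\Sigma+\eta\{\rho\mathbf 1\mathbf 1'+(1-\rho)I\}$$

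for a small $\eta>0$, at the cost of halving $c$. The new matrix is nonsingular, satisfies (2.1), and has entries at least $2\rho-1$.

By (D.2), $|\mu_i-\mu_j|\le2$ everywhere. The Kullback–Leibler divergence between any two of the $M$ laws of the sample is thus at most $2n$. By Fano's inequality, every procedure for identifying $i$ has average error probability at least

$$1-\frac{2n+\log2}{\log M}\ge\frac12$$

for $n\ge n_0$. An estimator within half the separation of the true family identifies $i$, so the minimax risk is at least $ca$.

Finally, $q\le\max(1,16\log n/\log\beta)$ and $\beta\ge2+\log k/\log n$. Substituting these bounds into the definition of $a$ gives (2.3). □
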